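# A sampling theorem for gradient diffusions observed through snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what is lost when an overdamped Langevin diffusion is seen only through samples of $K$ time marginals. The potential is smooth and time-independent, and its Gibbs measure is finite. The only quantitative assumption is a bound $H$ on the order-two Rényi divergence of the initial law from equilibrium. For independent snapshots, dimension $d\ge3$ and $H\ge6$, we determine the minimax risk of estimating the mass of a half-space at any time, or the flux through its boundary at an observation time. For every schedule and every sample size $N$, this risk equals the value of an extremal problem for holomorphic functions, up to a factor polynomial in $H$ and $\log(NK)$. In the interior of a geometric schedule the exponent is explicit. On an equally spaced schedule, exponential accuracy sets in at about $\sqrt H$ snapshots for interpolation, but at about $H$ snapshots for forecasting to twice the horizon. In every dimension, we also obtain a linear Galerkin estimator of the potential whose time-discretization bias is exponentially small in the number of well-spread snapshots, however large the sampling interval.

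## 1. Introduction

We consider the diffusion

$$dX_t=\nabla U(X_t)\,dt+\sigma\,dW_t,\qquad X_0\sim\mu_0, \tag{1}$$

in $\mathbb R^d$, where $\sigma>0$ is known and $(U,\mu_0)$ is unknown. The data are $N$ samples from each of finitely many marginals $\mu_{t_j}=\operatorname{Law}(X_{t_j})$. One wants the marginals at other times, the flux of probability, and the drift.

The whole marginal curve determines the drift [4, 5, 7]. With finitely many times, weak-form estimators [9, 10, 11] incur a time-discretization error. For the Galerkin estimator of Nakano [9] this error is of order $D_p(\Delta t)^p$, where $D_p$ depends on the unknown potential and $p=2$ is the order obtained on arbitrary nodes. Such a bound gives little for coarse records, and it does not say which part of the error is unavoidable.

We answer this question in terms of one number, a bound $H$ on the Rényi divergence of $\mu_0$ from equilibrium. For $|\varphi|\le1$, the function $F(t)=\int\varphi\,d\mu_t$ extends holomorphically to $\operatorname{Re}z>0$, and

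$$|F(z)|\le\exp\bigl(H\sin^2(\tfrac12\arg z)\bigr). \tag{2}$$

This follows quickly from a theorem of Liskevich and Perelmuter [8].

Our main contribution is a converse: for statistical purposes, (2) is essentially the only constraint that a gradient diffusion imposes. Theorem 5 identifies the minimax risk, for a half-space probability or its flux, with an extremal value over the functions satisfying (2). It covers every schedule and every $N$, and loses a factor polynomial in $H$ and $\log(NK)$. Its lower bound requires independent snapshots, $d\ge3$ and $H\ge6$.

For example, let $t_{j+1}/t_j=e^\delta$ with $(H+2)\delta^2\le1$. Midway between interior observation times, the risk as $N\to\infty$ is $\exp(-I_H(\pi/\delta))$ up to factors polynomial in $K$, $H$ and $1/\delta$, where

$$I_H(\omega)=\begin{cases}\omega\arcsin\dfrac{2\omega}{H}-\dfrac H2+\sqrt{\dfrac{H^2}{4}-\omega^2},&0\le\omega\le H/2,\\[2mm] \dfrac{\pi\omega-H}{2},&\omega\ge H/2.\end{cases} \tag{3}$$

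The sampling interval, $\sigma$, the dimension and the spectral gap do not otherwise enter. The upper bounds also yield a Galerkin estimator of $U$ with exponentially small discretization bias (Theorem 7), and a uniform bound on the distance between two drifts with the same snapshots (Theorem 8).

Section 2 formulates the problem and the estimator. Section 3 contains the analysis, Section 4 evaluates the risk on specific schedules, and Section 5 discusses limitations and related work.

## 2. Methods

### 2.1 Inverse problem formulation

Let $\mathcal G_H$ be the set of pairs $(U,\mu_0)$ satisfying the following.

- **(H1)** $U\in C^\infty(\mathbb R^d)$, and $e^{2U/\sigma^2}dx$ can be normalized to a probability measure $\nu$.
- **(H2)** $h_0=d\mu_0/d\nu$ exists and $\int h_0^2\,d\nu\le e^H$.

Under (H1), the solution of (1) does not explode, and its semigroup $P_t$ is self-adjoint on $L^2(\nu)$. Thus $\mu_t=h_t\nu$ with $h_t=P_th_0$, which is smooth and positive for $t>0$. The number $H$ bounds the initial excess free energy, in units of the temperature $\sigma^2/2$.

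Fix times $0=t_0<t_1<\dots<t_K$. At each $t_j$ we observe $N$ draws from $\mu_{t_j}$, with empirical measure $\hat\mu_j$. Except in Theorem 7, all draws are independent. Write $\langle\varphi,\mu\rangle=\int\varphi\,d\mu$ and

$$F_{U,\mu_0}(t)=\langle\operatorname{sgn}x_1,\mu_t\rangle .$$

We consider two targets.

- **(M)** The marginal: $\ell(F)=F(\tau)$ for a given $\tau>0$.
- **(C)** The current: $\ell(F)=\tau F'(\tau)$ for a given $\tau\in\{t_1,\dots,t_K\}$.

Here $F_{U,\mu_0}'$ is twice the net flux through $\{x_1=0\}$. The minimax risk is

$$\mathcal R_N=\inf_{\hat\ell}\ \sup_{(U,\mu_0)\in\mathcal G_H}\mathbb E\,|\hat\ell-\ell(F_{U,\mu_0})| .$$

We often use logarithmic time $s=\log(t/\tau)$, with $s_j=\log(t_j/\tau)$. For a function $f(s)$, the symbol $\ell(f)$ then means $f(0)$ in case (M) and $f'(0)$ in case (C). We write $\hat f(\omega)=\int f(s)e^{-i\omega s}ds$ and $[\omega]=1+|\omega|$. All constants $c,C>0$ are absolute.

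### 2.2 Marginals in complex time

Let $\mathcal A_H$ be the set of functions that are holomorphic on $\operatorname{Re}z>0$, real on $(0,\infty)$, and satisfy (2). This set is convex, symmetric, and compact under locally uniform convergence. By Vitali's theorem, $\ell$ is continuous along pointwise convergent sequences in $\mathcal A_H$.

**Proposition 1 (Growth bound).** *Let $(U,\mu_0)\in\mathcal G_H$ and let $\varphi$ be real with $|\varphi|\le1$. Then $t\mapsto\langle\varphi,\mu_t\rangle$ extends to an element of $\mathcal A_H$. Moreover, for $t>0$,*

$$t^2\int\frac{(\partial_th_t)^2}{h_t}\,d\nu\le\frac H2 . \tag{4}$$

*The first assertion also holds for finite reversible Markov chains satisfying (H2).*

*Proof.* By [8], a symmetric Markov semigroup satisfies $\|P_z\|_{L^p\to L^p}\le1$ whenever $1<p<\infty$ and $|\arg z|\le\arccos|1-2/p|$. For $\theta=\arg z\neq0$, take $1/p=\cos^2(\theta/2)$. Interpolation between $L^1$ and $L^2$ gives

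$$\|P_zh_0\|_1\le\|h_0\|_p\le\|h_0\|_2^{2\sin^2(\theta/2)}\le e^{H\sin^2(\theta/2)} .$$

Since $z\mapsto h_z=P_zh_0$ is holomorphic in $L^2(\nu)$, the first assertion follows.

Next let $z=te^{i\theta}$. Since $\int h_z\,d\nu=1$, we have

$$\int(|h_z|-\operatorname{Re}h_z)\,d\nu\le e^{H\sin^2(\theta/2)}-1 .$$

Along a sequence $\theta\to0$, the integrand divided by $\theta^2$ converges almost everywhere to $(t\partial_th_t)^2/(2h_t)$. Fatou's lemma gives (4). ∎

Inequality (4) is a version of the thermodynamic uncertainty relation of Koyuk and Seifert [6].

The extremal values that govern the problem are

$$\mathcal E_N=\max\Bigl\{\ell(F):F\in\mathcal A_H,\ \sum_{j=1}^KF(t_j)^2\le\frac1N\Bigr\},\qquad 1\le N\le\infty . \tag{5}$$

By compactness, $\mathcal E_N\downarrow\mathcal E_\infty$. The function (3), extended evenly, satisfies

$$I_H(\omega)=\max_{0\le\theta\le\pi/2}\{|\omega|\theta-H\sin^2(\theta/2)\}\asymp\frac{\omega^2}{H+|\omega|}. \tag{6}$$

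It is $\pi/2$-Lipschitz in $\omega$ and $1/2$-Lipschitz in $H$.

### 2.3 Algorithm

We say that $\tau$ is *covered*, with parameters $(\delta,R,\gamma)$, if the following hold.

- **(S1)** $R\ge\delta>0$, and every closed subinterval of $[-R,R]$ of length $\delta$ contains some $s_j$.
- **(S2)** $\gamma\ge1$ and $(H+2\gamma)\delta^2\le1$.

Set $\Omega=\pi/\delta-1$ and $\chi(s)=e^{-\gamma(\cosh s-1)}$. Let $\mathcal T$ be the space of real $2R$-periodic trigonometric polynomials with frequencies in $[-\Omega,\Omega]$. As nodes, take the $s_j\in[-R,R]$ and one auxiliary node $s_*=R$. Let $(c_j)$ and $(c_j')$ be solutions of least $\ell^1$-norm of

$$\sum_jc_jq(s_j)=q(0),\qquad\sum_jc_j'q(s_j)=q'(0),\qquad q\in\mathcal T. \tag{7}$$

These are linear programs, and Theorem 6 shows that they are feasible. Discard the auxiliary node and put

$$a_j(\tau)=c_j\chi(s_j),\qquad a_j'(\tau)=c_j'\chi(s_j).$$

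Times outside the window get weight zero. Tapering a sampling formula in this way is a classical device [13].

> **Algorithm 1 (Galerkin estimator with band-limited time weights).**
>
> **Input:** a basis $\psi=(\psi_1,\dots,\psi_J)^{\mathsf T}$; a parameter $\lambda\ge0$; weights $w_k\ge0$ of total mass one, carried by times $t_k$ that are covered with common parameters.
>
> 1. Solve (7) for each such $\tau=t_k$.
> 2. Set $\hat B_{lm}=\sum_kw_k\langle\nabla\psi_l\cdot\nabla\psi_m,\hat\mu_k\rangle$.
> 3. Set $\hat A=\sum_kw_k\bigl(t_k^{-1}\sum_ja_j'(t_k)\langle\psi,\hat\mu_j\rangle-\frac{\sigma^2}{2}\langle\Delta\psi,\hat\mu_k\rangle\bigr)$.
> 4. Solve $(\hat B+\lambda I)\hat\alpha=-\hat A$ and return $\hat U=-\hat\alpha\cdot\psi$.

This is the linear system of [9], with its two boundary terms replaced by the sum involving $a_j'$.

## 3. Theoretical analysis

Section 3.1 constructs diffusions with a prescribed time profile, and Section 3.2 derives the minimax theorem. Sections 3.3 and 3.4 treat the weights (7) and the drift.

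### 3.1 Synthesis of time profiles

Our building block is the diffusion $dY_t=-\operatorname{sgn}(Y_t)\,dt+dW_t$, whose invariant density is $e^{-2|y|}$. Started from $x>0$, it first reaches $0$ at a time $x\zeta_x$, where $\zeta_x$ is inverse Gaussian with mean $1$ and shape $x$. By symmetry,

$$\mathbb E_x\operatorname{sgn}Y_t=\mathbb P(x\zeta_x>t). \tag{8}$$

The density of $\log\zeta_x$ is

$$g_x(s)=\sqrt{x/2\pi}\,\exp\bigl(-s/2-x(\cosh s-1)\bigr).$$

The next lemma says that this one kernel carries every frequency at nearly the largest amplitude permitted by (2).

**Lemma 2 (An extremal kernel).** *For $x\ge1$, $\omega\in\mathbb R$ and $j=0,1,2$,*

$$|\hat g_x(\omega)|\ge c[\omega]^{-1}e^{-I_{2x}(\omega)},\qquad|\hat g_x^{(j)}(\omega)|\le C[\omega]^{3/2}e^{-I_{2x}(\omega)} .$$

*Proof.* We may assume $\omega>0$.

Step (i). For $|\theta|<\pi/2$,

$$|g_x(r+i\theta)|=(\cos\theta)^{-1/2}e^{x(1-\cos\theta)}g_{x\cos\theta}(r).$$

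Also $\int\cosh r\,g_y(r)\,dr=1+1/(2y)$. Shift the contour of the Fourier integral of $s^jg_x(s)$ to $\operatorname{Im}s=-\theta$. Here $\theta$ is the maximizer in (6) for $H=2x$, lowered to $\pi/2-1/[\omega]$ if it exceeds that value. Lowering it costs at most a factor $e$ and ensures $\cos\theta\ge c/[\omega]$. This proves the upper bound.

Step (ii). Let $\mathsf K_\alpha$ be the modified Bessel function, and put

$$u(x)=e^{-x}\hat g_x(\omega)=\sqrt{2x/\pi}\,\mathsf K_{1/2+i\omega}(x),\qquad x>0.$$

We have $\mathsf K_\alpha'=-\mathsf K_{\alpha-1}-(\alpha/x)\mathsf K_\alpha$ and $\mathsf K_{-1/2+i\omega}=\overline{\mathsf K_{1/2+i\omega}}$. Hence $u'=-\bar u-i(\omega/x)u$. Moreover $e^xu(x)\to1$ as $x\to\infty$. The equation is real-linear, so $u$ never vanishes. Write $u=\rho e^{i\phi}$ with $\phi(\infty)=0$. Then

$$\rho'/\rho=-\cos2\phi,\qquad\phi'=\sin2\phi-\omega/x .$$

The quantity $M=\rho^2(\omega/x-\sin2\phi)$ satisfies $M'=-\omega\rho^2/x^2$ and vanishes at infinity. Therefore

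$$M(x)=\int_x^\infty\omega\rho(y)^2y^{-2}\,dy>0 . \tag{9}$$

Step (iii). By (9), $\phi$ is decreasing, hence positive, and $\sin2\phi<\omega/x$. On $[\omega,\infty)$, continuity therefore gives $0<2\phi<\arcsin(\omega/x)$. For $x\ge\omega$ we obtain

$$\log|\hat g_x(\omega)|=-\int_x^\infty(1-\cos2\phi)\,dy\ge-\int_x^\infty\Bigl(1-\sqrt{1-\omega^2/y^2}\Bigr)dy=-I_{2x}(\omega).$$

The last equality follows by differentiating (3). In particular, $\rho(\omega)\ge e^{-\pi\omega/2}$.

For $1\le x<\omega$, use (9) and $\rho'/\rho\ge-1$ to get

$$2\omega\rho(x)^2\ge M(x)\ge\int_\omega^{\omega+1}\omega\rho^2y^{-2}\,dy\ge\frac{\rho(\omega)^2}{4e^2\omega}.$$

Thus $|\hat g_x(\omega)|=e^x\rho(x)\ge c\,\omega^{-1}e^{x-\pi\omega/2}$, as required. ∎

A *chain profile* is a function $G(t)=\mathbb E\,\varphi(Z_t)$ with $|\varphi|\le1$, where $Z$ is a finite continuous-time Markov chain. We require $Z$ to be reversible for a positive probability vector $m$, and its initial law to satisfy $p_0\le e^{H-1}m$. Irreducibility is not required.

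**Proposition 3 (Converse to the growth bound).** *Let $H\ge6$. Let $f$ be a real function whose Fourier transform is of class $C^2$ and satisfies*

$$|\hat f^{(j)}(\omega)|\le D[\omega]^{-9}e^{-I_H(\omega)},\qquad j=0,1,2. \tag{10}$$

*Then, with an absolute constant $c_0\in(0,1]$, some chain profile $G$ satisfies*

$$G(0)=0,\qquad G(t_j)=\frac{c_0}{D}f(s_j)\quad(1\le j\le K),\qquad\ell(G)=\frac{c_0}{D}\ell(f).$$

*Proof.* Let $\mathcal C$ be the set of vectors $(G(t_0),\dots,G(t_K),\ell(G))$ of chain profiles. It is symmetric. It is also convex, as one sees by taking disjoint unions of chains. So $0$ lies in its relative interior, and $\frac12\overline{\mathcal C}\subset\mathcal C$. It thus suffices to find the required vector in $\overline{\mathcal C}$.

Step (i). Put $x_0=H/2-2\ge1$. For $b:[x_0,x_0+1]\to[-1,1]$ continuous and $\beta>0$, let

$$G_{b,\beta}(t)=\int_{x_0}^{x_0+1}b(x)\,\mathbb P(x\zeta_x>\beta t)\,dx .$$

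By (8), this equals $\mathbb E\operatorname{sgn}Y_{\beta t}$ when $Y_0$ has density $\frac12(1+b(|y|)\operatorname{sgn}y)$ on $x_0\le|y|\le x_0+1$. That density is at most $e^{H-2}e^{-2|y|}$.

Approximate $Y$ by the nearest-neighbour walk on $n^{-1}\mathbb Z\cap[-n,n]$ that jumps towards $0$ at rate $\frac12n^2e^{1/n}$ and away from $0$ at rate $\frac12n^2e^{-1/n}$. This walk is reversible for weights proportional to $e^{-2|y|}$. With the discretized initial law and the observable $\operatorname{sgn}$, it gives chain profiles for large $n$. Its hitting times of $0$ converge in law by Donsker's theorem, so these profiles converge pointwise to $G_{b,\beta}$. They lie in $\mathcal A_H$, so $\ell$ converges as well. Hence the vector of $G_{b,\beta}$ lies in $\overline{\mathcal C}$.

Step (ii). For $x\in[x_0,x_0+1]$, define the real function $k_x$ by $\hat k_x=-i\omega\hat f/\hat g_x$. By Lemma 2, the function $1/\hat g_x$ and its first two derivatives are bounded by $C[\omega]^6e^{I_H(\omega)}$. With (10), this gives $|\hat k_x|+|\hat k_x''|\le CD[\omega]^{-2}$. Therefore

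$$|k_x(r)|\le\frac{CD}{1+r^2},\qquad\int k_x=0,\qquad k_x*g_x=-f' .$$

Integrating the last identity over $(s,\infty)$ yields

$$f(s)=\int k_x(r)\,\mathbb P(\log\zeta_x>s-r)\,dr .$$

Substitute $r=v+\log(x/x_0)$ and average over $x\in[x_0,x_0+1]$. We obtain

$$f(\log(t/\tau))=\int_{\mathbb R}\frac{C_1D}{1+v^2}\,G_{b_v,\beta_v}(t)\,dv,$$

where $\beta_v=x_0e^{-v}/\tau$ and $b_v(x)=(1+v^2)k_x(v+\log(x/x_0))/(C_1D)$. For a large absolute constant $C_1$ we have $|b_v|\le1$. At $t=0$ the right side vanishes, because $\int k_x=0$. After division by $\pi C_1D$, it is an average of the functions of Step (i). Its vector therefore lies in $\overline{\mathcal C}$. ∎

We next pass from chains to diffusions. Modelling a graph by wells joined by thin channels is a classical idea; compare [1]. We need a version that preserves the bound $H$.

**Lemma 4 (Realization by potentials).** *Let $d\ge3$. Let $z_1,\dots,z_n$ be points in general position, off the hyperplane $\{x_1=0\}$. Consider finitely many reversible chains on $\{1,\dots,n\}$, each with $p_0\le e^{H-1}m$. Then there is a sequence of families of densities $(\varrho_i)_{i\le n}$, common to all the chains, with $\varrho_i$ supported on the same side of the hyperplane as $z_i$. For each chain, with marginals $p_t$, there is a corresponding sequence in $\mathcal G_H$ such that*

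$$\Bigl\|\mu_t-\sum_ip_t(i)\varrho_i\Bigr\|_{L^1}\to0\qquad\text{for every }t\ge0 .$$

*Proof.* Fix one chain. Let $Q$ be its generator, let $c_{ij}=m_iQ_{ij}$, and let $\mathcal D(v)=\sum_{i<j}c_{ij}(v_i-v_j)^2$.

Step (i). For small $r>0$, let $\varrho_i$ be a smooth density that is positive exactly on the ball $B_i=B(z_i,r)$. For each pair $i<j$, let $L_{ij}=|z_i-z_j|$, and use axial and transverse coordinates along the segment from $z_i$ to $z_j$. Set

$$w_{ij}(x)=L_{ij}\,\eta(x^\perp)\,\xi(x^\parallel).$$

Here $\eta$ is a smooth probability density supported near $0$. The function $\xi$ is a smooth cutoff equal to $1$ on $[0,L_{ij}]$ and supported within distance $r/2$ of that interval. Since $d\ge3$, the segments meet only at common endpoints. We take the support of $\eta$ so small that the tubes are disjoint outside the balls, and each tube meets only its own two balls.

With $\Gamma$ the standard Gaussian density, put

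$$\nu_\epsilon=\sum_im_i\varrho_i+\epsilon\sum_{i<j}c_{ij}w_{ij}+\epsilon^2\Gamma,\qquad\mathcal D_\epsilon(g)=\epsilon^{-1}\int|\nabla g|^2\,\nu_\epsilon\,dx .$$

The mass of $\nu_\epsilon$ tends to one. The generator of $\mathcal D_\epsilon$ on $L^2(\nu_\epsilon)$ is $\mathcal L_\epsilon=\epsilon^{-1}(\Delta+\nabla\log\nu_\epsilon\cdot\nabla)$. The dilation $x\mapsto\sigma\sqrt{\epsilon/2}\,x$ turns it into the generator of a diffusion (1) satisfying (H1), and preserves both half-spaces. We may therefore work before this dilation.

Step (ii). For $u\in\mathbb R^n$ let $u^\sharp=\sum_iu_i1_{B_i}$. For $\lambda>0$, we have in $L^2(\nu_\epsilon)$

$$(u^\sharp,(\lambda-\mathcal L_\epsilon)^{-1}u^\sharp)=\max_g\{2(u^\sharp,g)-\lambda\|g\|^2-\mathcal D_\epsilon(g)\}. \tag{11}$$

Given $v\in\mathbb R^n$, choose a compactly supported Lipschitz function $g$ equal to $v_i$ on $B_i$. On each tube let it depend only on $x^\parallel$, be affine on $[r,L_{ij}-r]$, and be constant beyond. Then

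$$\lim_{\epsilon\to0}\mathcal D_\epsilon(g)\le(1+O(r))\,\mathcal D(v).$$

Conversely, the maximizers $g_\epsilon$ satisfy $|g_\epsilon|\le\|u\|_\infty/\lambda$ and have bounded energy. Hence $\int|\nabla g_\epsilon|^2\varrho_i\to0$. Along a subsequence, $g_\epsilon$ converges to a constant $v_i$ in $H^1_{\rm loc}(B_i)$ and in $L^2(\varrho_i)$. By the trace theorem, its $\eta$-averages over the cross-sections through $z_i$ also converge to $v_i$. The Cauchy–Schwarz inequality along the axis gives

$$\liminf_{\epsilon\to0}\int|\nabla g_\epsilon|^2w_{ij}\ge(v_i-v_j)^2 .$$

So (11) converges to $(u,(\lambda-Q)^{-1}u)_m$ as $\epsilon\to0$ and then $r\to0$. Choose one diagonal sequence $(r,\epsilon)$ that serves all the chains and all rational $u$ and $\lambda$.

Step (iii). The spectral measures of $u^\sharp$ have converging masses and Stieltjes transforms, so they converge weakly. By polarization and continuity,

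$$(u^\sharp,e^{t\mathcal L_\epsilon}v^\sharp)\to(u,e^{tQ}v)_m\qquad\text{for all }u,v\text{ and }t\ge0.$$

Expanding the square gives $\|e^{t\mathcal L_\epsilon}u^\sharp-(e^{tQ}u)^\sharp\|\to0$. Take $u=p_0/m$, and take $\mu_0$ proportional to $u^\sharp\nu_\epsilon$. Its density with respect to the normalized invariant measure is at most $(1+o(1))e^{H-1}$, so (H2) eventually holds. The asserted $L^1$ convergence follows. ∎

### 3.2 The minimax risk

**Theorem 5 (Minimax risk on every schedule).** *Let $d\ge3$, $\sigma>0$ and $H\ge6$. For every schedule, every $N\ge1$, and each of the targets (M) and (C),*

$$c\max\Bigl\{\frac{\mathcal E_N}{(H+\log(NK))^9},\ \frac{\mathcal E_\infty}{(KH)^9}\Bigr\}\le\mathcal R_N\le\mathcal E_N . \tag{12}$$

*The upper bound holds for all $d\ge1$ and $H\ge0$, and for any observable $|\varphi|\le1$ in place of $\operatorname{sgn}x_1$. It uses only estimators that are linear in the empirical marginals.*

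*Proof.* Step (i): the upper bound. This is Donoho's duality argument [3]. By Proposition 1, the estimator $\sum_{j\ge1}a_j\langle\varphi,\hat\mu_j\rangle$ has risk at most

$$\max_{F\in\mathcal A_H}\Bigl|\ell(F)-\sum_ja_jF(t_j)\Bigr|+\frac{|a|}{\sqrt N}=\max_{F\in\mathcal A_H,\ |y|\le N^{-1/2}}\Bigl\{\ell(F)-\sum_ja_j(F(t_j)-y_j)\Bigr\}.$$

The last expression is affine in $a$ and linear in $(F,y)$, which ranges over a compact convex set. By the minimax theorem, the infimum over $a\in\mathbb R^K$ is $\mathcal E_N$.

Step (ii): a testing bound. Let $G$ be a chain profile with $G(0)=0$ and $N\sum_jG(t_j)^2\le1$. We claim that

$$\mathcal R_N\ge|\ell(G)|/8 . \tag{13}$$

We hide the state of the chain by a no-coincidence argument, familiar from distribution testing [12], and compare two mixtures [14].

Let $G$ arise from the state space $S$, generator $Q$, reversible law $m$, marginals $p_t$ and observable $\varphi$. For a large integer $L$ and either sign, put

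$$\kappa_\pm(x;\xi,l)=\frac{1\pm\xi\varphi(x)/2}{2L},\qquad x\in S,\ \ \xi=\pm1,\ \ 1\le l\le L .$$

For $x'\ne x$, let $(x,\xi,l)$ jump to $(x',\xi',l')$ at rate $Q(x,x')\kappa_\pm(x';\xi',l')$. This chain is reversible for $m\kappa_\pm$. Started from $p_0\kappa_\pm\le e^{H-1}m\kappa_\pm$, it has law $p_t\kappa_\pm$ at time $t$. In particular $\mathbb E\,\xi_t=\pm G(t)/2$.

Choose $|S|L$ points on each side of $\{x_1=0\}$, all in general position. For each $\xi$, assign the states $(x,\xi,l)$ to the points on side $\xi$ by an independent uniformly random bijection. Suppose first that each of the $n=N(K+1)$ draws reveals the point assigned to its state.

The labels $l$ are independent of the pairs $(x,\xi)$, and they are all distinct with probability at least $1-n^2/L$. Given that event and the signs $\xi$, the observed points are drawn uniformly without replacement from the respective sides. This conditional law is the same under both hypotheses. The two laws of the signs have Kullback–Leibler divergence at most $N\sum_jG(t_j)^2\le1$. By Pinsker's inequality, the two mixtures are at total variation distance at most $2^{-1/2}+n^2/L$.

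Now apply Lemma 4 to all assignments and both signs. The densities $\varrho_i$ are common to all these chains. So, up to $o(1)$ in total variation, the data of the diffusions are the same randomization of the observed points under both hypotheses. The targets converge to $\pm\ell(G)/2$. Every estimator therefore has average risk at least

$$\tfrac12|\ell(G)|\,\bigl(1-2^{-1/2}-n^2/L\bigr)-o(1).$$

Taking $L$ large proves (13).

Step (iii): the first lower bound. Let $w(s)=\cosh^{-24}(s/4)$. Then $w(0)=1$, $w'(0)=0$, and $0<w\le1$ on $\mathbb R$. Also $|w(r+i\theta)|\le Ce^{-6|r|}$ for $|\theta|\le2$.

Let $F$ attain $\mathcal E_N$, and put $f_1(s)=w(s)F(\tau e^s)$. Shifting the contour gives $|\hat f_1^{(j)}|\le Ce^{-I_H}$ for $j\le2$. Let $\vartheta$ be a smooth even cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define $f$ by

$$\hat f(\omega)=\vartheta(\omega/\Omega_0)\hat f_1(\omega),\qquad\Omega_0=C_2(H+\log(NK)).$$

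Then (10) holds with $D=C\Omega_0^9\ge2$. Since $I_H(\omega)\ge(\pi|\omega|-H)/2$, a large absolute constant $C_2$ gives

$$|f-f_1|+|f'-f_1'|\le\tfrac1{10}(NK)^{-1/2}\quad\text{on }\mathbb R .$$

The competitors $\pm(NK)^{-1/2}e^{-z/\tau}$ in (5) show that $\mathcal E_N\ge e^{-1}(NK)^{-1/2}$. Thus $\ell(f)\ge\mathcal E_N/2$ and $\sum_jf(s_j)^2\le4/N$. Proposition 3 and (13) give the first lower bound.

Step (iv): the second lower bound. We now regularize without moving the zeros. Let $F$ attain $\mathcal E_\infty$, and put

$$\Pi(s)=\prod_{j=1}^K\tanh\frac{s-s_j}{2},\qquad f_0(s)=\frac{F(\tau e^s)}{\Pi(s)} . \tag{14}$$

The function $f_0$ is bounded and holomorphic on the strip $\mathcal S=\{|\operatorname{Im}s|<\pi/2\}$. Let $\epsilon=1/(4KH)$ and $\Phi(s)=s-\epsilon\tanh(s/4)$. For $|\operatorname{Im}s|\le2$ we have $|\Phi(s)-s|\le\epsilon$. For $1\le\theta\le2$,

$$\operatorname{Im}\tanh\frac{r+i\theta}{4}=\frac{\sin(\theta/2)}{\cosh(r/2)+\cos(\theta/2)}\ge\frac15e^{-|r|/2}.$$

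Hence $\Phi$ maps $\mathcal S'=\{r+i\theta:|\theta|<\pi/2+\frac\epsilon5e^{-|r|/2}\}$ into $\mathcal S$.

Consider $f_2=\Pi\cdot(f_0\circ\Phi)$ on $\mathcal S'$. Suppose $|\operatorname{Im}s|\ge1/H$. Since $\Pi'/\Pi=\sum_j1/\sinh(\cdot-s_j)$, we have $|\Pi'/\Pi|\le CKH$ on the segment from $s$ to $\Phi(s)$. So $|\Pi(s)/\Pi(\Phi(s))|\le C$, and

$$|f_2(r+i\theta)|\le Ce^{H\sin^2(\theta/2)} .$$

The maximum principle for bounded functions on a strip extends this bound to $|\theta|\le1/H$.

Set $f=wf_2$. Then $f(s_j)=0$ for all $j$. Moreover $\ell(f)=\mathcal E_\infty$, because $\Phi(0)=0$ and, in case (C), $\Pi(0)=0$. Cauchy's estimate on discs of radius $c\epsilon e^{-|r|/2}$ gives

$$|f^{(k)}(r+i\theta)|\le C\epsilon^{-9}e^{-|r|}e^{H\sin^2(\theta/2)}\quad\text{on }\mathcal S,\qquad k\le9 .$$

Nine integrations by parts and a contour shift yield (10) with $D=C\epsilon^{-9}$. Proposition 3 and (13) complete the proof. ∎

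### 3.3 Error analysis for the explicit weights

**Theorem 6 (Stable reconstruction on irregular nodes).** *Let $\tau$ be covered. Then (7) is solvable, with $\sum_j|a_j|\le\pi/\delta$ and $\sum_j|a_j'|\le\pi^2/\delta^2$. For every $F\in\mathcal A_H$,*

$$\Bigl|F(\tau)-\sum_ja_jF(t_j)\Bigr|+\delta\Bigl|\tau F'(\tau)-\sum_ja_j'F(t_j)\Bigr|\le\varepsilon:=C\delta^{-3}\Bigl(e^{-I_{H+2\gamma}(\pi/\delta)}+\chi(R)\Bigr). \tag{15}$$

*In particular, $\|\mu_\tau-\sum_ja_j\mu_{t_j}\|_{L^1}\le\varepsilon$ for all $(U,\mu_0)\in\mathcal G_H$, in any dimension.*

*Proof.* Step (i). Every $q\in\mathcal T$ satisfies the Bernstein–Szegő inequality $q'^2+\Omega^2q^2\le\Omega^2\|q\|_\infty^2$ [2, Ch. 4]. So $\arccos(q/\|q\|_\infty)$ is $\Omega$-Lipschitz. By (S1), a maximum point of $|q|$ lies within $\delta/2$ of a node, modulo $2R$. Hence

$$\max_j|q(s_j)|\ge\|q\|_\infty\cos(\Omega\delta/2)=\|q\|_\infty\sin(\delta/2).$$

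Together with $|q'(0)|\le\Omega\|q\|_\infty$ and the Hahn–Banach theorem, this gives solutions of (7) with the stated norms.

Step (ii). Let $g(s)=\chi(s)F(\tau e^s)$ and $H'=H+2\gamma$. Then

$$|g(r+i\theta)|\le e^{H'\sin^2(\theta/2)}\,e^{-\gamma\cos\theta\,(\cosh r-1)} .$$

Taking $\theta=\delta$ in (6) and using (S2) shows that $I_{H'}(\Omega)\ge1$. So the maximizer in (6) is at least $1/\Omega$. Shift the contour by this maximizer, lowered to $\pi/2-1/\Omega$ if necessary. For $|\omega|\ge\Omega$ we get

$$|\hat g(\omega)|\le C\delta^{-1/2}e^{-I_{H'}(\pi/\delta)}e^{-(|\omega|-\Omega)/\Omega}.$$

The periodization $\tilde g=\sum_{k\in\mathbb Z}g(\cdot+2kR)$ has Fourier coefficients $\hat g(\omega)/(2R)$ at $\omega\in(\pi/R)\mathbb Z$. Its partial sum $q\in\mathcal T$ therefore satisfies

$$\|\tilde g-q\|_\infty+\delta\|\tilde g'-q'\|_\infty\le C\delta^{-3/2}e^{-I_{H'}(\pi/\delta)} .$$

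Step (iii). On the real line, $|g|\le\chi$. By (S2), Cauchy's estimate at radius $\delta$ bounds the derivative of $F(\tau e^s)$ by $C/\delta$. Since also $\gamma\delta^2\le1$, we get $\delta|g'(s)|\le C\chi(s)^{1/2}\le C\chi(s/2)$.

We have $\chi(r+r')\le\chi(r)\chi(r')$ for $r,r'\ge0$, so $\sum_{k\ge1}\chi(kR)\le C\chi(R)/\delta$. Therefore

$$\sup_{[-R,R]}|\tilde g-g|+\delta|\tilde g'(0)-g'(0)|\le C\chi(R)/\delta .$$

Now replace $q$ by $g$ in (7). We have $g(0)=F(\tau)$ and $g'(0)=\tau F'(\tau)$, and at the auxiliary node $|g(R)|\le\chi(R)$. The bounds of Step (i) then give (15). The last assertion follows from Proposition 1. ∎

### 3.4 Recovery of the drift

Let $\bar\mu=\sum_kw_k\mu_{t_k}$, $\|v\|_a^2=\langle|\nabla v|^2,\bar\mu\rangle$ and $U_\beta=-\beta\cdot\psi$. Let $B=\mathbb E\hat B$, and let $c_B\ge0$ be its least eigenvalue. Put $T_0=\min\{t_k:w_k>0\}$ and

$$\kappa_0=\sup|\psi|,\qquad\kappa_1=\sup\sum_l|\nabla\psi_l|^2,\qquad\kappa_2=\sup|\Delta\psi| .$$

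In the next theorem the data may be any $N$ independent copies of a vector whose $j$-th component has law $\mu_{t_j}$. This includes both trajectories and independent snapshots.

**Theorem 7 (Finite-sample bound for Algorithm 1).** *Let $(U,\mu_0)\in\mathcal G_H$ with $\|U\|_a<\infty$. Let $\psi\in C^2$ with $\kappa_0,\kappa_1,\kappa_2$ finite. For $u\ge1$ and $\varepsilon$ as in (15), set*

$$\varepsilon_A=\frac{\kappa_0\varepsilon}{\delta T_0}+C\Bigl(\frac{\kappa_0}{\delta^2T_0}+\sigma^2\kappa_2\Bigr)\sqrt{\frac uN},\qquad\varepsilon_B=C\kappa_1\sqrt{\frac uN}.$$

*Suppose $2\varepsilon_B<c_B+\lambda$. Then, with probability at least $1-2e^{-u}$, for all $\beta\in\mathbb R^J$,*

$$\|\hat U-U\|_a\le3\|U_\beta-U\|_a+\frac{2\bigl(\varepsilon_A+(\varepsilon_B+\lambda)|\beta|\bigr)}{\sqrt{c_B+\lambda}} .$$

*Proof.* Let $A_l=\langle\nabla\psi_l\cdot\nabla U,\bar\mu\rangle$. The weak Fokker–Planck equation extends to $\psi$ by a spatial cutoff, and gives

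$$A=\sum_kw_k\Bigl(\partial_t\langle\psi,\mu_t\rangle\big|_{t=t_k}-\frac{\sigma^2}{2}\langle\Delta\psi,\mu_{t_k}\rangle\Bigr).$$

Apply (15) to the observables $v\cdot\psi/\kappa_0$ with $|v|=1$. This yields $|\mathbb E\hat A-A|\le\kappa_0\varepsilon/(\delta T_0)$.

Both $\hat A$ and $\hat B$ are means of $N$ independent terms. Their Euclidean and Frobenius norms are at most $\pi^2\kappa_0/(\delta^2T_0)+\sigma^2\kappa_2$ and $\kappa_1$, respectively. The variance bound and the bounded-differences inequality give $|\hat A-A|\le\varepsilon_A$ and $\|\hat B-B\|_{\rm op}\le\varepsilon_B$ with the stated probability.

On this event, put $v=\hat\alpha-\beta$ and $n_v^2=v^{\mathsf T}(B+\lambda I)v$. Then

$$\tfrac12n_v^2\le v^{\mathsf T}(\hat B+\lambda I)v=-v^{\mathsf T}(A+B\beta)-v^{\mathsf T}\bigl(\hat A-A+(\hat B-B)\beta+\lambda\beta\bigr).$$

The first term on the right is at most $n_v\|U_\beta-U\|_a$. In the second, use $|v|\le n_v/\sqrt{c_B+\lambda}$. Since $\|\hat U-U_\beta\|_a\le n_v$, the triangle inequality finishes the proof. ∎

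The next result needs no basis and no bound on the derivatives of the potentials.

**Theorem 8 (Drifts with the same snapshots).** *Let $(U,\mu_0),(\tilde U,\tilde\mu_0)\in\mathcal G_H$ have the same marginals at $t_1,\dots,t_K$. Let $\tau$ be one of these times, and let $\mathcal E_\infty$ refer to target (C). Then, in any dimension,*

$$\frac{\tau}{\sigma^2}\int|\nabla U-\nabla\tilde U|^2\,d\mu_\tau\le C\,\mathcal E_\infty\bigl(1+H+\log(1+1/\mathcal E_\infty)\bigr).$$

*If $\tau$ is covered, then $\mathcal E_\infty\le\varepsilon/\delta$.*

*Proof.* Write $\mu=\mu_\tau=h\nu=\tilde h\tilde\nu$, and let $\varrho=\tau\,\partial_t(\mu_t-\tilde\mu_t)|_{t=\tau}$. For $|\varphi|\le1$, the function $\frac12\langle\varphi,\mu_t-\tilde\mu_t\rangle$ lies in $\mathcal A_H$ and vanishes at $t_1,\dots,t_K$. Hence $\|\varrho\|_{L^1}\le2\mathcal E_\infty$.

Put $V=\log(\tilde h/h)$, so that $\nabla V=2\sigma^{-2}(\nabla U-\nabla\tilde U)$. Subtracting the two Fokker–Planck equations gives

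$$\langle\varphi,\varrho\rangle=\frac{\tau\sigma^2}{2}\langle\nabla V\cdot\nabla\varphi,\mu\rangle,\qquad\varphi\in C_c^\infty .$$

Both $h$ and $\tilde h$ have finite Dirichlet energy, so

$$\int|\nabla V|\,d\mu\le\int|\nabla h|\,d\nu+\int|\nabla\tilde h|\,d\tilde\nu<\infty .$$

After a spatial cutoff we may therefore take $\varphi=b\tanh(V/b)$. Letting $b\to\infty$ gives

$$\frac{2\tau}{\sigma^2}\int|\nabla U-\nabla\tilde U|^2\,d\mu\le\int|V|\,d|\varrho| .$$

By the Cauchy–Schwarz inequality,

$$\int e^{V/2}\,d\mu\le\Bigl(\int\tilde h\,d\mu\int h^{-1}d\mu\Bigr)^{1/2}\le e^{H/2},$$

and the same holds for $-V$. So $\mu(|V|>y)\le2e^{(H-y)/2}$. For $\Lambda\ge0$, it follows that $\|(|V|-\Lambda)_+\|_{L^2(\mu)}\le4e^{(H-\Lambda)/4}$. By (4), $\|d\varrho/d\mu\|_{L^2(\mu)}\le\sqrt{2H}$. Thus

$$\int|V|\,d|\varrho|\le2\Lambda\mathcal E_\infty+4\sqrt{2H}\,e^{(H-\Lambda)/4}.$$

Take $\Lambda=2H+4\log(1+1/\mathcal E_\infty)$. The last assertion follows from (15). ∎

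## 4. Examples of schedules

Throughout this section $d\ge3$ and $H\ge6$. These conditions are needed only for the lower bounds.

**Corollary 9 (Geometric schedules and their optimality).**

*(a) Let $t_{j+1}/t_j=e^\delta$ for $1\le j<K$, with $(H+2)\delta^2\le1$. Let $12t_1/\delta\le\tau\le\delta t_K/12$, and in case (M) let $\tau=\sqrt{t_jt_{j+1}}$ for some $j$. Then, for both targets and every $N$,*

$$c(KH)^{-9}e^{-I_H(\pi/\delta)}\le\mathcal R_N\le C\delta^{-4}e^{-I_H(\pi/\delta)}+C\delta^{-2}N^{-1/2}.$$

*(b) Take any schedule with $K$ positive times and any interval $[T,Te^\Lambda]$ with $T,\Lambda>0$. At some $\tau$ in this interval, the risk for (M) satisfies*

$$\mathcal R_N\ge c(KH)^{-9}e^{-I_H(\pi K/\Lambda)}\qquad\text{for every }N.$$

*Proof.* For the upper bound, apply Theorem 6 with $\gamma=1$ and $R=\log(12/\delta)$. Then $\chi(R)\le e^{-\pi^2/(2\delta)}\le e^{-I_H(\pi/\delta)}$, and (15) bounds $\mathcal E_N$ as claimed.

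For the lower bounds, let $q$ be a real trigonometric polynomial with frequencies in $[-\omega,\omega]$ and $\|q\|_\infty=1$. Then $|q(r+i\theta)|\le e^{\omega|\theta|}$. By (6), the function $e^{-I_H(\omega)}q(\log z)$ lies in $\mathcal A_H$. In (a), take $q(r)=\sin(\pi(r-\log t_1)/\delta)$. In (b), take $q$ proportional to $\prod_j\sin(\pi(r-\log t_j)/\Lambda)$. Its modulus is $\Lambda$-periodic, so it reaches $1$ on $[\log T,\log T+\Lambda]$. Now use (12). ∎

The exponent in (a) is asymptotic to $\pi^2/(H\delta^2)$ as $H\delta\to\infty$. It equals $\pi^2/(2\delta)-H/2$ once $H\delta\le2\pi$. The weights that attain it do not depend on $H$.

**Corollary 10 (Interpolation and forecasting).** *Consider target (M), and write $\mathcal R_\infty=\lim_N\mathcal R_N$.*

*(a) Let $t_j=jT/K$ with $K\ge C\sqrt H$. For every $T>0$,*

$$c(KH)^{-9}e^{-CK^2/(K+H)}\le\sup_{T/4\le\tau\le T/2}\mathcal R_\infty\le CK^3e^{-cK^2/(K+H)} .$$

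*(b) Let $\tau=2T$. The schedule $t_j=jT/K$ gives $\mathcal R_\infty\le e^{(H-K)/2}$. If $K\le cH$, then every schedule in $[0,T]$ has $\mathcal E_\infty=1$, and hence $\mathcal R_\infty\ge c(KH)^{-9}$.*

*Proof.* (a) Every $\tau\in[T/4,T/2]$ is covered with $\delta=7/K$, $R=1/2$ and $\gamma=K$. Apply (15), (6), and Corollary 9(b) with $\Lambda=\log2$.

(b) The function $\Pi$ of (14) is a Blaschke product for $\mathcal S$, and the elements of $\mathcal A_H$ are bounded by $e^{H/2}$. For $t_j=jT/K$, the maximum principle gives

$$\mathcal E_\infty\le e^{H/2}\prod_j\frac{\tau-t_j}{\tau+t_j}\le\exp\Bigl(\frac H2-2\sum_j\frac{t_j}\tau\Bigr)\le e^{(H-K)/2}.$$

For any schedule in $[0,T]$ we have $s_j\le-\log2$. Hence $\Pi(0)\ge3^{-K}$, and the first two derivatives of $\log\Pi$ are bounded by $CK$ on $|s|\le1/2$. Put

$$b(s)=\frac{\Pi(s)}{\Pi(0)}\exp\Bigl(-s\,\frac{\Pi'(0)}{\Pi(0)}\Bigr).$$

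Then $\log|b(s)|\le C_3K|s|^2$ on $\mathcal S$. For $|s|\le1/2$ this is Taylor's formula, and for larger $s$ it follows from $|\Pi|\le1$.

The function $b(s)e^{-C_3Ks^2}$ equals $1$ at $0$ and vanishes at every $s_j$. At $s=r+i\theta$ its modulus is at most $e^{2C_3K\theta^2}$. Since $\sin^2(\theta/2)\ge\theta^2/5$ for $|\theta|\le\pi/2$, it defines an element of $\mathcal A_H$ when $K\le H/(10C_3)$. ∎

On the schedule of (a), let the weights $w_k$ be carried by $[T/4,T/2]$. Then the discretization term in Theorem 7 is dominated by the sampling term as soon as

$$K\ge C\bigl(\sqrt{H\log(NH)}+\log(NH)\bigr).$$

No condition is placed on $\Delta t=T/K$.

## 5. Discussion and conclusion

### 5.1 Interpretation and limitations

A gradient diffusion can hide an oscillation between snapshots only by spending free energy to keep time. Up to polynomial factors, $e^{-I_H(\omega)}$ is the largest amplitude it can sustain at frequency $\omega$ in logarithmic time.

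The lower bounds concern the targets (M) and (C), with independent snapshots and $d\ge3$. We do not prove that the energy-norm bounds of Theorems 7 and 8 are sharp. The least favourable potentials have many small wells and depend on $N$. They show that the risk does not vanish uniformly over $\mathcal G_H$, but they do not give two potentials with exactly equal snapshots. Classes with fixed bounds on the derivatives of $U$ may have smaller risk.

The polynomial factors have not been optimized. The upper and lower bounds agree on the logarithmic scale when the exponent dominates the logarithm of these factors.

The gradient form of the drift is essential, since a rotation synchronized with the schedule is invisible in the snapshots [11]. Unlike [9], we do not allow $U$ to depend on time.

### 5.2 Comparison with existing results

Algorithm 1 minimizes the quadratic criterion of Nakano [9], which is the entropic action-matching loss of Neklyudov et al. [10] on a linear space. Only the treatment of time is new. The discretization errors in [9] and in Nguyen and Malysheva [11] are powers of $\Delta t$, with constants depending on the unknown dynamics.

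Yi, Balakrishnan and Mena [15] find minimax rates for time-dependent velocity fields from snapshots. They assume temporal Hölder smoothness and obtain a grid term polynomial in $K$. Here the temporal regularity follows from the equation, and Proposition 3 shows that (2) describes it sharply.

Guan et al. [4] show that three distinct marginals at random times identify a gradient diffusion within a countable family. Theorem 8 gives only approximate identification, but it is uniform over $\mathcal G_H$ and holds on a fixed schedule.

### 5.3 Summary and extensions

For time-independent gradient diffusions, the minimax error for a half-space probability or its flux is governed by the extremal problem (5), and linear estimators attain it up to polynomial factors. Three questions remain open: the lower bound in dimensions one and two, the corresponding risk for tracked trajectories, and the sharp exponent for the drift in the energy norm.
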